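\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\mirm}[1]{MiRM$(#1)$}

\title{Neighboring Microstates: A Short Proof of Universal Approximation
for the Microstate Response Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Microstate Response Model (MiRM) of Lee and Jo writes an item
characteristic curve (ICC) as a ratio of positive exponential sums. Their
Universal Approximation Theorem states that such ratios approximate every
continuous ICC uniformly on a compact interval. Here, we prove the theorem
from uniform continuity and the inequality $e^{x-1}\geq x$ alone. The error
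caused by each microstate is bounded using its own weight and that of one
neighbor, so the total error is a small multiple of the partition function.
The proof needs no earlier approximation theorem, no variance or tail
estimate, and no parameter besides the grid size. It also gives a number of
microstates of the best possible order for Lipschitz curves, and it applies
unchanged to polytomous items and whole tests.
\end{abstract}

\section{Introduction}\label{sec:intro}
Item response theory (IRT) describes an item by its characteristic curve
(ICC), the probability of a correct answer as a function of ability. A basic
question about any IRT model is therefore which curves it can represent.
\citet{lee2026} introduced the Microstate Response Model (MiRM), in which
each observed response collects several latent states with exponential
weights. They answered the question with a Universal Approximation Theorem
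(their Theorem~4.1), the general result behind their unification of item
models. Their proof makes three successive approximations. The target logit
is replaced by a polynomial through the Weierstrass theorem, the polynomial by
a signed exponential sum, and that sum by the logit of a MiRM.

Other proofs can be read off from work in other fields. \citet{borwein1980}
records that rational functions with positive coefficients approximate every
nonnegative continuous function on $[0,1]$, which yields the theorem after a
change of variable. So do the polynomials of \citet{bernstein1912}. The most
direct known route averages sampled values of the target, using weights that
each dominate on a small interval. It appears in rational approximation
\citep{somorjai1976,bak1977}, in kernel regression
\citep{nadaraya1964,watson1964}, and in the theory of softmax attention
\citep{liu2025,hsu2026}. The work in this route lies in showing that distant
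samples contribute little. This is usually done by bounding their weights
from above and the normalizing sum from below.

Our approximant is such an average, with the familiar Gaussian weights. The
contribution of this paper is to remove both bounds. The farther a sample lies
from the given ability, the more it is outweighed by its neighbor on the side
of that ability, and this ratio alone pays for the distance. Summing over the
neighbors returns the normalizing sum, which cancels without being estimated.

Section~\ref{sec:item} defines the model and gives the whole proof of the
theorem. Section~\ref{sec:test} carries it over to tests.
Section~\ref{sec:rel} compares it with the earlier arguments, and
Section~\ref{sec:disc} discusses its scope. The supplementary results are
proved in Appendix~\ref{app:proofs}; the main proof uses none of them.

\section{The Item Model}\label{sec:item}
A MiRM consists of a finite set of \emph{microstates}, partitioned into
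nonempty response categories $\mathcal S_k$. Microstate $s$ has a real slope
$\alpha_s$ and a real offset $\delta_s$. At ability $\theta$, category $k$ has
probability
\begin{equation}
 P_k(\theta)=\frac{Z_k(\theta)}{Z(\theta)},\qquad
 Z_k(\theta)=\sum_{s\in\mathcal S_k}e^{-\alpha_s\theta+\delta_s},\qquad
 Z=\sum_kZ_k.
\end{equation}
A binary item has a correct category $C$ and a distractor category $D$, and
its ICC is $P_C$. It is written \mirm{c,d} when these categories contain $c$
and $d$ microstates.

An affine change of $\theta$ turns a MiRM into a MiRM with the same state
counts, and a positive coefficient in front of a weight can be absorbed into
its offset. The convention $\alpha_1=\delta_1=0$ of \citet{lee2026} is met by
dividing all weights by that of a state of smallest slope, which changes no
probability.

\subsection{The Universal Approximation Theorem}

\begin{theorem}[universal approximation; \citealp{lee2026}]\label{thm:uat}
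Let $I$ be a compact interval, let $f:I\to(0,1)$ be continuous, and let
$\epsilon_0>0$. Then some finite-state binary MiRM satisfies
$\max_{\theta\in I}|P_C(\theta)-f(\theta)|<\epsilon_0$.
\end{theorem}

If $I$ is a point, the constant weights $f$ and $1-f$ suffice. From now on,
$I$ has length $\ell>0$.

\begin{proof}
By uniform continuity, choose $n\in\mathbb N$ such that $f$ varies by at most
$\eta<\epsilon_0/2$ on every subinterval of length $\ell/n$, and rescale so
that $I=[0,n]$. For $m=0,\ldots,n$, put
\begin{equation}\label{eq:model}
 u_m=e^{2m\theta-m^2},\qquad
 Z_C=\sum_mf(m)\,u_m,\qquad Z_D=\sum_m\bigl(1-f(m)\bigr)u_m.
\end{equation}
Since $0<f<1$, this is a \mirm{n+1,n+1}, with $Z=\sum_mu_m$.

Fix $\theta\in[0,n]$. From $e^{x-1}\geq x$ we get
$u_{m\pm1}=e^{\pm2(\theta-m)-1}u_m\geq\pm2(\theta-m)u_m$. Hence
\begin{equation}\label{eq:key}
 \sum_m|\theta-m|\,u_m
 \leq\frac12\sum_{m<\theta}u_{m+1}+\frac12\sum_{m>\theta}u_{m-1}\leq Z,
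\end{equation}
as the shifted indices stay in $\{0,\ldots,n\}$. Going from $m$ to $\theta$ in
steps of length at most $1$ gives $|f(m)-f(\theta)|\leq\eta(1+|\theta-m|)$.
Therefore
\begin{equation}\label{eq:error}
 |P_C(\theta)-f(\theta)|
 =\frac1Z\Bigl|\sum_m\bigl(f(m)-f(\theta)\bigr)u_m\Bigr|
 \leq\frac{\eta}{Z}\sum_m\bigl(1+|\theta-m|\bigr)u_m
 \leq2\eta,
\end{equation}
which is less than $\epsilon_0$.
\end{proof}

The construction can be read in terms of a respondent. At ability $\theta$,
the respondent draws a level $m$ with probability $u_m/Z$ and then answers
correctly with probability $f(m)$. Eq.~\ref{eq:key} says that, on average, the
level drawn is within one grid step of the true ability.

\subsection{The Number of Microstates}
\citet{lee2026} point out that their theorem gives no state count. The proof
above supplies one. Let
$\omega_f(h)=\max\{|f(x)-f(y)|:x,y\in I,\ |x-y|\leq h\}$.
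Eq.~\ref{eq:error} holds for every $n$ with $\eta=\omega_f(\ell/n)$, which
proves the following.

\begin{corollary}[sufficient number of microstates]\label{cor:rate}
For every $n\geq1$, some \mirm{n+1,n+1} has uniform error at most
$2\omega_f(\ell/n)$. If $f$ is $L$-Lipschitz with $L>0$, then
$\lceil2L\ell/\epsilon_0\rceil+1$ states per category give error at most
$\epsilon_0$.
\end{corollary}

No other construction improves this order on the Lipschitz class.

\begin{theorem}[necessary number of microstates]\label{thm:lower}
For $L>0$ and $0<\epsilon_0<1/4$, there is an $L$-Lipschitz $f:I\to(0,1)$ such
that every \mirm{c,d} with uniform error at most $\epsilon_0$ has
$c+d>L\ell/(4\epsilon_0)$.
\end{theorem}

\section{The Test Model}\label{sec:test}
The weights $u_m$ do not depend on the values of the target, so they can be
shared among any number of categories. For a vector-valued $\mathbf f$, define
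$\omega_{\mathbf f}$ using the norm $\|\mathbf v\|_1=\sum_k|v_k|$.

\begin{corollary}[polytomous items and tests]\label{cor:test}
Let $f_1,\ldots,f_K:I\to(0,1)$ be continuous with $\sum_kf_k=1$. For every
$n\geq1$, some MiRM with $n+1$ microstates per category satisfies
\begin{equation}
 \sum_k|P_k(\theta)-f_k(\theta)|\leq2\omega_{\mathbf f}(\ell/n)
 \qquad\text{for all }\theta\in I.
\end{equation}
Moreover, whenever $f_k$ is nondecreasing or nonincreasing, so is $P_k$.
\end{corollary}

Taking the categories to be the response patterns of a test approximates the
test by a single item, whether or not local independence holds. The last
statement shows that the approximation preserves the Perfect-Response
Monotonicity of \citet{lee2026}. This condition asks that the all-correct
probability be nondecreasing and the all-distractor probability nonincreasing.

\begin{remark}[giant MiRM]
For locally independent MiRM items no approximation is needed
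\citep[Theorem~3.1]{lee2026}. A tuple $(s_j)$ containing one microstate from
each item has weight $\exp(-\theta\sum_j\alpha_{s_j}+\sum_j\delta_{s_j})$.
Grouping the tuples by response pattern, or by any ability-independent score
of the pattern, therefore gives a MiRM. This is their argument, and it needs
no simplification.
\end{remark}

\section{Relations to Existing Proofs}\label{sec:rel}
Table~\ref{tab:rel} lists what each route to Theorem~\ref{thm:uat} requires
beyond uniform continuity.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs of Theorem~\ref{thm:uat}}\label{tab:rel}
\medskip
\begin{tabular}{@{}llp{7cm}@{}}
\toprule
Route & Theorems quoted & Further steps\\
\midrule
Lee and Jo & Weierstrass & Finite-difference limit, separation of signs,
 limit of $(1+U/n)^n$, return from the logit\\
Positive rationals & Weierstrass, Meissner & Passage to the odds, nonlinear
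 change of variable, extension of the target\\
Bernstein & None & Nonlinear change of variable, extension of the target,
 binomial variance, Chebyshev or Cauchy--Schwarz inequality\\
Gaussian kernel & None & Near--far split, tail bound, lower bound on $Z$,
 limit in the bandwidth\\
This paper & None & Ratio of adjacent weights (Eq.~\ref{eq:key})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Polynomial Routes}
\citet{meissner1911} showed that a real polynomial positive on $(0,\infty)$ is
a ratio of polynomials with nonnegative coefficients. This is the source of
the density statement in \citet{borwein1980}. Applying that statement to the
odds $f/(1-f)$, in the variable $e^{-(\theta-\min I)}$, gives
Theorem~\ref{thm:uat}. Alternatively, the substitution
$x=e^\theta/(1+e^\theta)$ turns the Bernstein basis into the normalized weights
$\binom nme^{m\theta}/(1+e^\theta)^n$, so a Bernstein polynomial with
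coefficients in $(0,1)$ is the ICC of a MiRM.

Both deductions are brief if the approximation theorem behind them is quoted,
but that theorem contains the difficulty. Written out, the Bernstein route
computes a second moment and converts it into a bound on the distance to the
sample. Eq.~\ref{eq:key} bounds that distance directly. Related density
results were obtained by \citet{nguyen2016} for softmax mixtures, through the
Stone--Weierstrass theorem, and by \citet{calafiore2019} for scaled
differences of log-sum-exp functions, through convex approximation.

\subsection{Kernel Routes}
Since $u_m=e^{\theta^2}e^{-(\theta-m)^2}$, the ICC defined by
Eq.~\ref{eq:model} is a Nadaraya--Watson average with a Gaussian kernel. This
correspondence between Gaussian and softmax weights is well known
\citep{nguyen2021,hsu2026}.

The simplest earlier self-contained argument we know sharpens the weights
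until the nearby samples dominate, in the manner of \citet{somorjai1976} and
\citet{liu2025}. Reduced to the present setting, it runs as follows. Choose
$r$ such that $\omega_f(r)\leq\eta$, and $N$ nodes such that every ability is
within $r/2$ of one. Give node $t$ the weight $e^{-\lambda(\theta-t)^2}$. The
nodes within $r$ of $\theta$ contribute an error of at most $\eta$. The others
have total weight at most $Ne^{-\lambda r^2}$, while the sum of all weights is
at least $e^{-\lambda r^2/4}$. The error is thus at most
$\eta+Ne^{-3\lambda r^2/4}$. Finally, one takes $\lambda$ large and cancels the
common factor $e^{-\lambda\theta^2}$.

The proof in Section~\ref{sec:item} dispenses with the cutoff between near and
far nodes, both weight bounds, and the parameter $\lambda$ together with its
limit. No remainder term arises, which is why Corollary~\ref{cor:rate} needs
no further work.

\section{Discussion}\label{sec:disc}
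\subsection{On the Ingredients}
The bound $|f(m)-f(\theta)|\leq\eta(1+|\theta-m|)$ is the standard device used
by \citet{popoviciu1935} for Bernstein polynomials. Errors of order
$\omega_f(1/n)$ for ratios of sums of powers go back to \citet{bak1977}, so we
do not claim that order as new. Handling a mean absolute deviation through the
ratio of adjacent probabilities is in the spirit of de Moivre's formula for
the binomial distribution \citep[see][]{diaconis1991}. What we add is the
observation that the one-step comparison in Eq.~\ref{eq:key} is the only
estimate of the weights that the theorem needs. We know of no earlier proof
along these lines, although so elementary an inequality may have appeared
elsewhere.

\subsection{Limitations}
The kernel argument is already short, so the saving over it is smaller than
the saving over the proof of \citet{lee2026}. That argument also applies
directly to scattered nodes in several dimensions, whereas ours uses an
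equally spaced grid. Finally, the state counts describe the worst case. A
particular smooth ICC may need far fewer states, and the levels $m$ carry no
cognitive interpretation.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Item-Level Results}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the classical method of counting zeros. A real exponential sum with at
most $S$ terms, if not identically zero, has at most $S-1$ real zeros. This
follows by induction on $S$: divide by one of the exponentials, differentiate,
and apply Rolle's theorem.

Let $f$ start at $1/2+2\epsilon_0$ at the left end of $I$ and move back and
forth between the values $1/2\pm2\epsilon_0$ with slopes $\pm L$. It takes
these values alternately at $N+1$ points, where
$N=\lfloor L\ell/(4\epsilon_0)\rfloor$. If $|P_C-f|\leq\epsilon_0$ on $I$, then
$Z_C-Z_D=(2P_C-1)Z$ is nonzero with alternating signs at those points. It is
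thus a nonzero exponential sum with at most $c+d$ terms and at least $N$
zeros. Hence $c+d\geq N+1>L\ell/(4\epsilon_0)$.
\end{proof}

\subsection{Test-Level Results}
\begin{proof}[Proof of Corollary~\ref{cor:test}]
Put $\eta=\omega_{\mathbf f}(\ell/n)$, rescale so that $I=[0,n]$, and let
$Z_k=\sum_mf_k(m)u_m$. Then $Z=\sum_mu_m$, and Eq.~\ref{eq:key} gives
\begin{equation}
 \sum_k|P_k(\theta)-f_k(\theta)|
 \leq\frac1Z\sum_m\|\mathbf f(m)-\mathbf f(\theta)\|_1\,u_m
 \leq\frac\eta Z\sum_m\bigl(1+|\theta-m|\bigr)u_m\leq2\eta.
\end{equation}
Since $u_m'=2mu_m$, the quotient rule gives
\begin{equation}
 P_k'=\frac{2}{Z^2}\sum_{0\leq i<m\leq n}
 (m-i)\bigl(f_k(m)-f_k(i)\bigr)u_iu_m.
\end{equation}
Every term is nonnegative if $f_k$ is nondecreasing, and nonpositive if $f_k$
is nonincreasing.
\end{proof}

\end{document}
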